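# Analytic Groups of Image Transformations Realizable by Camera Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brynte et al. showed that only rotational homographies reproduce a rigid camera motion for all scenes. We study the opposite extreme, where each transformation need only be a camera motion for one surface patch of its own. For real-analytic lenses and Lie group actions near the identity, exactly three kinds of groups qualify: groups of homographies, groups that rotate a fixed pencil of planes, and symmetry groups of a surface in the projective model of Euclidean, spherical or hyperbolic geometry. If one analytic scene serves all small pixel translations, it lies on a plane, a circular cylinder or a circular cone. Among analytic rotationally symmetric lenses, only the one-parameter division model has a realizable non-zero translation, and there every translation is realizable. For the equidistant resampling of Brynte et al., a small field of view of radius $r$ and a shift $|\tau|\le r$, the least error over all scenes and motions has order exactly $|\tau|r^4$.

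## 1 Introduction

Suppose that the pixel $z\in\mathbb R^2$ records the light arriving along the direction $\phi(z)\in\mathbb R^3$. A convolutional layer then commutes with every transformation of the viewing directions of the form
$$\phi(z)\longmapsto\phi(z+\tau).$$
For 3D tasks, it is natural to ask whether the transformed picture is one that the camera could have taken after moving. Sometimes it is. A pinhole camera that faces a wall and slides along it sees an exact translation.

Brynte, Bökman, Flinth and Kahl [3] proved that a transformation which reproduces a camera motion at all depths must be a rotational homography. They then chose $\phi$ so that pixel translations approximate pitches and yaws, and they asked what else becomes possible when the depth is known.

In this paper we let the sampling, the group and the scene all vary, and we even allow a different scene for each group element. We call a transformation *realizable* if it is a camera motion for at least one surface patch. In Section 2 we classify, locally, the analytic group actions that consist of realizable transformations.

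### 1.1 Related work

The closest work is [3], which treats known depth for a single translation of a pinhole image. Warped convolutions [9] turn two-parameter commutative groups into translations by resampling, and include a warp for the yaw and pitch of a spherical object. Our Corollary 1 implies that no analytic warp makes all small translations exactly rigid on a sphere.

For one transformation, realizability is decided by the classical essential matrix constraint [7]. It holds for every homography [4]. Realizable maps are not closed under composition, and Sundaramoorthi et al. [14] studied the very large group that they generate. We ask instead which groups they contain.

Pairwise epipolar matrices need not come from a common set of cameras. Conditions for such compatibility are given in [2,10]. We assume no compatibility, and obtaining a common reconstruction is the main part of our proof. Ma [11] developed multiple view geometry in spaces of constant curvature, and Sturm [13] observed that pairwise calibration constraints do not force the underlying quadric to be degenerate. These ideas explain why non-Euclidean examples occur. Our contribution is that the resulting list of groups is complete.

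We use the division model of Fitzgibbon [5]. The related lifting of image points to a quadric, with its Lorentz symmetry, appears in the work of Geyer and Daniilidis [6]. We know of no earlier characterization of this model through pixel translations.

### 1.2 Contributions

All lenses and group actions below are real analytic.

Theorem 1 classifies the Lie group actions whose small elements are all realizable. Theorem 2 does the same when one analytic scene must work for all of them. Corollary 1 specializes both results to the translation group of a CNN.

Theorem 3 shows that a rotationally symmetric lens with even one realizable non-zero translation is a division model, and it constructs the scenes and motions for that model. In particular, no non-zero translation in the pitch-yaw (PY) resampling of [3] is a camera motion for any surface patch. Theorem 4 makes this quantitative for small fields of view, with upper and lower bounds of the same order.

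**Limitations.** Theorems 1 and 2 are local and do not cover discrete groups. Realizability concerns point correspondences and ignores lighting and occlusion. We do not compute the constants in Theorem 4, and we report no experiments.

## 2 Realizable image transformations

We place the camera center at the origin and use an orthonormal basis $(e_0,e_1,e_2)$, with $e_2$ along the optical axis. A *lens* is a real-analytic map $\phi:\Omega\to\mathbb R^3$ on a connected open set $\Omega\subseteq\mathbb R^2$ such that $\det(\phi,\partial_0\phi,\partial_1\phi)\neq0$. It describes the optics together with any resampling. The pinhole lens is $(z,1)$. Up to a quarter turn of the pixel plane, the PY resampling is the equidistant lens
$$\phi^{\mathrm{PY}}(z)=(z,\ |z|\cot|z|),\qquad |z|<\pi .$$

Let a Lie group $G$ act analytically on the pixel plane. A local action is enough. Let $B\subseteq\Omega$ be connected and open. If $gB\subseteq\Omega$, we call the map $\phi_g(z)=\phi(gz)$ on $B$ the *view* $g$. We write $x\parallel y$ for proportionality, with a factor that may depend on $z$.

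**Definition 1.** A *scene* over an open set $B'\subseteq B$ is a map $Y(z)=d(z)\phi(z)$ with $d>0$. The element $g$ is *rigid on* $Y$ if there is a rigid motion $\rho(x)=Rx+t$ such that $\rho(Y(z))$ is a positive multiple of $\phi_g(z)$ for all $z\in B'$. It is *realizable* if it is rigid on some scene over some non-empty open $B'\subseteq B$.

**Remark 1.** Even for a pinhole translation, the scene need not be parallel to the image plane. On the plane $x_0+x_2=1$, the rigid motion $\rho(x)=(x_2+1,\,x_1,\,1-x_0)$ equals $(x_0+2x_2,\,x_1,\,x_2)$, so it shifts the image by $(2,0)$. This is an instance of the twofold ambiguity in homography decomposition [4]. Such tilted planes are missing from the proposition on singular sets in [3, Section 2].

Recall that an *essential matrix* is a matrix $[t]_\times R$ with $t\ne0$ and $R\in\mathrm{SO}(3)$. Equivalently, its singular values are $\sigma,\sigma,0$ with $\sigma>0$ [7]. The next lemma is standard triangulation.

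**Lemma 1.** *The element $g$ is realizable if and only if $\phi_g^TE\phi=0$ on $B$ for some essential matrix $E$.*

*Proof.* If $g$ is realizable, take $E=[t]_\times R$, or $E=[e_0]_\times R$ if $t=0$. The identity holds on $B'$, and hence on $B$ by analyticity.

Conversely, let $E=[t]_\times R$. On some open set, the components of $R\phi$ and $\phi_g$ orthogonal to $t$ are non-zero and parallel. After composing $R$ with a half turn about $t$ if necessary, we have $\alpha\phi_g-R\phi=\beta t$ on an open set, with continuous functions $\alpha>0$ and $\beta$. If $\beta\equiv0$, take $\rho=R$. Otherwise, shrinking the set and possibly negating $t$ gives $\beta>0$. Then $Y=\phi/\beta$ satisfies $RY+t=(\alpha/\beta)\phi_g$. ∎

For the rest of this section, $B$ is a disc with closure in $\Omega$. "All small $g$" means all $g$ in some neighborhood of the identity. The statements are local, so $B$ may be shrunk. A *meromorphic* function is a quotient of real-analytic functions. We can now state the main result.

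**Theorem 1.** *All small $g\in G$ are realizable if and only if at least one of the following holds.*

- **(H)** *For all small $g$ there is $H_g\in\mathrm{GL}(3)$ with $\phi_g\parallel H_g\phi$.*
- **(A)** *There are orthonormal vectors $n_0,n_1$ such that, for all small $g$ and some $M_g\in\mathrm{SO}(2)$,*
$$(n_0^T\phi_g,\ n_1^T\phi_g)^T\parallel M_g\,(n_0^T\phi,\ n_1^T\phi)^T .$$
- **(S)** *There are $\epsilon\in\{-1,0,1\}$ and a meromorphic function $w$ such that $X=(\phi,w)$ has linearly independent components and, for all small $g$ and some $T_g\in\mathrm{GL}(4)$,*
$$X(gz)\parallel T_gX(z),\qquad T_gQT_g^T=Q,\qquad\text{where } Q=\operatorname{diag}(1,1,1,\epsilon).$$

*Proof of sufficiency.* In each case we find an essential matrix and apply Lemma 1.

(H) Scale $H_g$ so that its middle singular value is $1$. Then $|H_gx|^2-|x|^2$ vanishes on a plane $n^\perp$, where $H_g$ agrees with a rotation $R$. Hence $H_g=R+tn^T$. Take $E=[t]_\times R$, with $e_0$ in place of $t$ if $t=0$.

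(A) Let $\ell_0^T,\ell_1^T$ be the rows of $M_g[n_0\ n_1]^T$. Take $E=n_0\ell_1^T-n_1\ell_0^T$.

(S) Let $[A\ \ t]$ consist of the first three rows of $T_g$. Then $\phi_g\parallel A\phi+wt$ and $AA^T=I-\epsilon\,tt^T$. If $t=0$, take $E=[e_0]_\times A$. Otherwise $E=[t]_\times A$ satisfies the constraint, and it is essential because $EE^T=[t]_\times[t]_\times^T$. Linear independence was not needed here. ∎

Necessity is proved in Appendix A.2. The idea is to regard the views as linear systems on one algebraic variety. Unless (H) or (A) holds, the epipoles move with the view. A comparison of divisors then places almost all views in a single four-dimensional space of functions.

**Remark 2.** In case (A), the group rigidly rotates the planes through one axis and is unrestricted within them. In case (S), the image is a projection of a surface in $\mathbb P^3$ that the group moves within itself. The maps $T_g$ are Euclidean similarities for $\epsilon=0$, spherical isometries for $\epsilon=1$, and hyperbolic isometries for $\epsilon=-1$. In the last case, the surface may lie on or beyond the ideal boundary. For example, $w=|\phi|$ gives the Möbius group of the viewing sphere.

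Known depth usually means that the scene is given in advance. Then the non-Euclidean geometries are no longer needed.

**Theorem 2.** *Let $Y$ be a real-analytic scene over $B$. All small $g$ are rigid on $Y$ if and only if one of the following holds.*

1. *All small $g$ act on the viewing directions by rotations.*
2. *For all small $g$ there is an orientation-preserving similarity $\sigma_g$ of $\mathbb R^3$ with $Y(gz)=\sigma_g(Y(z))$.*

The proof is in Appendix A.3 and uses the same comparison of divisors.

## 3 Lenses with realizable translations

For a CNN, the group is $\mathbb R^2$ acting by $z\mapsto z+\tau$, and the design choice is the lens. Theorems 1 and 2 give the following lists. The details are in Appendix A.4.

**Corollary 1.** *(i) All small translations are realizable if and only if, near some pixel and up to a camera rotation and an affine change of $z$, the lens is proportional to one of*

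- *$\exp(z_0A_0+z_1A_1)\,x_*$, with $x_*\in\mathbb R^3$ and commuting $3\times3$ matrices $A_i$;*
- *$(\cos z_0,\ \sin z_0,\ f(z))$, with $f$ analytic;*
- *$[I\ \ 0]\exp(z_0A_0+z_1A_1)\,x_*$, with $x_*\in\mathbb R^4$ and commuting $4\times4$ matrices satisfying $A_iQ+QA_i^T=0$, where $Q$ is as in Theorem 1.*

*(ii) If all small translations are rigid on one analytic scene, then that scene lies on a plane, a circular cylinder or a circular cone. All three occur.*

### 3.1 The division model

Most lenses in use are rotationally symmetric. For these, a single translation settles the matter, and it need not be small. As in [3], a *pitch-yaw* is a rotation about an axis in $\operatorname{span}(e_0,e_1)$.

**Theorem 3.** *Let $\phi(z)=(z,h(|z|^2))$ be a lens on a disc $\Omega$ centered at $0$, possibly the whole plane, with $h$ real analytic and $h(0)=1$. Let $\tau\neq0$, and suppose that $B=\Omega\cap(\Omega-\tau)$ is non-empty.*

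*(i) The translation by $\tau$ is realizable if and only if $h(p)=1-\kappa p$ for some $\kappa\in\mathbb R$.*

*(ii) If $h(p)=1-\kappa p$ with $\kappa<\frac12$, the translation is rigid on the scene*
$$Y_\tau=\frac{\phi}{\Lambda},\qquad \Lambda(z)=1-2\kappa+\kappa^2\left(|z|^2+|z+\tau|^2\right),$$
*over all of $B$. The motion is a pitch-yaw by the angle $2\arctan(\kappa|\tau|)$, followed by the translation $t=(\tau,-\kappa|\tau|^2)/(1+\kappa^2|\tau|^2)$.*

*Proof.* By symmetry we may take $\tau=(s,0)$ with $s>0$. Put $p=|z|^2$ and $p'=|z+\tau|^2$, so that
$$z_0=\frac{p'-p-s^2}{2s},\qquad z_1^2=p-z_0^2 .$$

First let $h(p)=1-\kappa p$. Put $\beta=\arctan(\kappa s)$ and define the rotation
$$Ux=(x_0\cos\beta+x_2\sin\beta,\ \ x_1,\ \ -x_0\sin\beta+x_2\cos\beta).$$
The middle component of $U^{-1}\phi(z+\tau)-U\phi(z)$ is zero. The last one is
$$\cos\beta\,\big[h(p')-h(p)+\kappa s(2z_0+s)\big]=0,$$
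and the first one is
$$s\cos\beta\,\big[1-\kappa h(p)-\kappa h(p')\big]=s\cos\beta\;\Lambda(z).$$
Since $t=s\cos\beta\;Ue_0$, we obtain
$$\phi(z+\tau)=U^2\phi(z)+\Lambda(z)\,t .$$
Lemma 1 with $E=[t]_\times U^2$ gives realizability for every $\kappa$. For $\kappa<\frac12$ we have $\Lambda>0$, and dividing by $\Lambda$ proves (ii).

Now suppose that $h$ is not affine and that $\phi(z+\tau)^TE\phi(z)=0$ on $B$. We show that $E=0$. The set $B$ is invariant under $z_1\mapsto-z_1$, so the odd and even parts in $z_1$ vanish separately:
$$E_{01}(z_0+s)+E_{10}z_0+E_{12}h(p)+E_{21}h(p')=0,\tag{1}$$
$$E_{00}z_0(z_0+s)+E_{11}(p-z_0^2)+E_{02}(z_0+s)h(p)+E_{20}z_0h(p')+E_{22}h(p)h(p')=0.\tag{2}$$
Where $z_1\ne0$, the pair $(p,p')$ is a local coordinate system. So (1) and (2) hold for $(p,p')$ in an open rectangle.

By analyticity, $\ddot h$ does not vanish identically on any interval. Applying $\partial_p^2$ and $\partial_{p'}^2$ to (1) therefore gives $E_{12}=E_{21}=0$, and then $E_{01}=E_{10}=0$. Applying $\partial_p\partial_{p'}$ to (2) gives
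$$\frac{E_{11}-E_{00}}{2s^2}+\frac{E_{02}}{2s}\dot h(p)-\frac{E_{20}}{2s}\dot h(p')+E_{22}\,\dot h(p)\dot h(p')=0 .$$
The functions $1$, $\dot h(p)$, $\dot h(p')$ and $\dot h(p)\dot h(p')$ are linearly independent. Hence $E_{02}=E_{20}=E_{22}=0$ and $E_{11}=E_{00}$. Equation (2) now reads $E_{00}(p+p'-s^2)/2=0$, so $E=0$. ∎

**Remark 3.** For $\kappa\ne0$, the function $\Lambda$ and the components of $\phi$ form a basis of $W=\operatorname{span}(1,z_0,z_1,|z|^2)$. If $0<\kappa<\frac12$ and $\Omega=\mathbb R^2$, the scene $Y_\tau$ is thus a bounded projective image of a paraboloid, that is, an ellipsoid with one point removed. Distinct pixels have distinct rays, so neither view has occlusions. Every pixel translation is then exactly a pitch-yaw and a step inside an ellipsoidal room, which depends on $\tau$.

For $\kappa\neq0$ the example belongs to case (S) with $\epsilon=-1$. Indeed, the quadratic form
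$$q(\alpha+\ell^Tz+\gamma|z|^2)=|\ell|^2-4\alpha\gamma+(1-4\kappa)\kappa^{-2}\gamma^2$$
on $W$ is translation invariant, has signature $(3,1)$, and makes the components of $\phi$ orthonormal.

### 3.2 The least error of PY

The profile of $\phi=\phi^{\mathrm{PY}}$ is
$$h(p)=\sqrt p\,\cot\sqrt p=1-\frac p3-\frac{p^2}{45}+O(p^3).\tag{3}$$
It is not affine, so no non-zero PY-translation is realizable. To measure the defect, define
$$\Delta(\tau,r)=\inf_{d,\rho}\ \sup_{|z|\le r}\ \angle\big(\rho(d(z)\phi(z)),\ \phi(z+\tau)\big).$$
The infimum is over all rigid motions $\rho$ and all positive functions $d$, continuous or not, for which $\rho(d\phi)$ never vanishes. For a pure pitch-yaw, the leading error term found in [3] has order $|\tau|r^2$. A free choice of scene and motion gains exactly two more powers of $r$.

**Theorem 4.** *There are absolute constants $c,C,r_0>0$ such that*
$$c\,|\tau|\,r^4\le\Delta(\tau,r)\le C\,|\tau|\,r^4\qquad\text{whenever } 0<|\tau|\le r\le r_0 .$$

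*Proof.* For the upper bound, let $\psi$ be the division lens with $\kappa=\frac13$. Near $0$, the vector $\phi(z)$ is a positive multiple of $\psi(\xi(z))$ for an analytic map $\xi$. By (3), $\xi(z)=z+O(|z|^5)$ and $D\xi(z)=I+O(|z|^4)$. Use the scene $Y_\tau(\xi(z))$ and the motion from Theorem 3(ii). The moved point is seen along $\psi(\xi(z)+\tau)$, while the target is $\psi(\xi(z+\tau))$. The two arguments differ by $O(|\tau|r^4)$.

For the lower bound, let $\tau=(s,0)$ with $s>0$. Suppose that $d$ and $\rho(x)=Rx+t$ achieve the angular error $\delta$. Put $E=[\hat t\,]_\times R$, where $\hat t$ is a unit vector of which $t$ is a multiple. Since $\rho(d\phi)$ is orthogonal to $E\phi$, the function
$$f(z)=\phi(z+\tau)^TE\phi(z)$$
satisfies $|f(z)|\le C_1\delta$ for $|z|\le r$.

Write $E=S+[v]_\times$ with $S$ symmetric. Then
$$f(z)=\phi(z+\tau)^TS\phi(z)+(sv)^T\left(\phi(z)\times\frac{\phi(z+\tau)-\phi(z)}{s}\right).$$
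This is a linear combination of nine fixed functions, each analytic in $(z,s)$ near the origin. Its coefficient vector $\gamma=(S,sv)$ satisfies $|\gamma|\ge c_1s$, because $E$ has Frobenius norm $\sqrt2$.

At $s=0$, and up to constant factors, the nine functions fall into four classes according to their parities in $z_0$ and $z_1$:
$$\{z_0h\},\qquad\{z_1,\ z_1h\},\qquad\{z_0z_1,\ z_0z_1\dot h\},\qquad\{z_0^2,\ z_1^2,\ h^2,\ h-2z_0^2\dot h\}.$$
Their Taylor polynomials of degree four are linearly independent. For the first three classes this is immediate from (3). In a relation within the last class, the constant terms force the last two coefficients to be opposite. The quartic part of $h-2z_0^2\dot h-h^2$ is $-\frac4{45}|z|^2z_1^2\neq0$, so both coefficients vanish, and then so do the other two.

By continuity, the independence holds uniformly for small $s$. The Taylor polynomial $F$ of degree four of $f$ therefore has coefficient norm at least $c_2|\gamma|$. Rescaling the disc and using the equivalence of norms on such polynomials gives $\sup_{|z|\le r}|F|\ge c_3r^4|\gamma|$ for $r\le1$. Moreover, $|f-F|\le C_2r^5|\gamma|$ on this disc. For small $r_0$ we conclude that
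$$C_1\delta\ \ge\ \tfrac12c_3r^4|\gamma|\ \ge\ \tfrac12c_1c_3\,s\,r^4 .\qquad∎$$

## 4 Conclusions

In the local analytic setting, we have determined how far the characterization in [3] extends when the scene may be chosen. A fixed scene adds only its own similarity symmetries. A scene that varies with the transformation adds homographies, axial maps and non-Euclidean symmetries, and nothing else. Non-zero PY-translations are never exact camera motions. Changing the PY resampling at fifth order gives the division model with $\kappa=\frac13$, in which every translation is an exact camera motion for a suitable scene. Whether this change helps a trained network remains to be tested.

## A Proofs

### A.1 Views as function spaces

Fix a connected symmetric open neighborhood $N$ of $\mathrm{id}\in G$. We take it so small that $N^4$ maps $B$ into a larger disc $B^+$ and maps the closure of $B^+$ into $\Omega$. Identities between views extend to $B^+$, so they may be composed with elements of $N^4$. In particular, for $a,b\in N$, a relation between the views $\mathrm{id}$ and $ba^{-1}$ is equivalent to the same relation between the views $a$ and $b$.

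Null sets refer to Haar measure. We use the following dichotomy, which holds because the Gram determinant is analytic in $g$.

> **(D)** Finitely many functions of $z$ that depend analytically on $(g,z)$ are linearly dependent either for all $g\in N^4$ or only for a null set of $g$.

Call $g$ *homographic* if $\phi_g\times H\phi=0$ for some $H\ne0$. Such an $H$ is invertible, since the directions $\phi_g$ fill an open set. By (D), if (H) fails then the homographic elements of $N^4$ form a null set.

To the view $g$ we attach the three-dimensional space of meromorphic functions
$$V_g=\{\ell^T\phi_g/e_2^T\phi_g:\ \ell\in\mathbb R^3\},$$
with the Euclidean norm $|\ell|$.

A *pencil* of the view $g$ is a non-constant function $u=\ell_0^T\phi_g/\ell_1^T\phi_g$. In that view, its level sets are lines through the *vertex* $[\ell_0\times\ell_1]\in\mathbb P^2$. By unique factorization, $u$ determines $(\ell_0,\ell_1)$ up to a common scalar. The following argument is classical in web geometry [1].

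**Lemma 2.** *If two views share four pencils whose vertices in the first view are distinct, then they differ by a homography.*

*Proof.* In local affine coordinates, let $\eta$ be the diffeomorphism taking the first view to the second. It maps the lines of each shared pencil into lines. For generic $x$, the binary cubic
$$v\mapsto\det\big(D\eta(x)v,\ D^2\eta(x)(v,v)\big)$$
therefore vanishes in four distinct directions, and hence identically. So $\eta$ maps every segment into a line. A diffeomorphism of a connected plane domain with this property is a homography, by the local fundamental theorem of projective geometry [12]. The relation extends to $B$ by analyticity. ∎

We need some standard facts on divisors [8, Section II.6]. Every finitely generated field extension $K$ of $\mathbb C$ is the function field of a normal projective variety $Z$. With respect to a projective embedding, principal divisors have degree zero and non-zero effective divisors have positive integer degree. A function with zero divisor is constant.

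Our fields $K$ will be generated over $\mathbb C$ by finitely many meromorphic functions on $B$. All vector spaces below are real and consist of real-valued functions. For a non-zero finite-dimensional space $L\subset K$, put
$$D(L)=-\sum_\Gamma\ \min_{0\ne f\in L}\operatorname{ord}_\Gamma(f)\;\Gamma ,$$
where $\Gamma$ runs over the prime divisors of $Z$. Then $D(L')\le D(L)$ for $L'\subseteq L$, and $D(\lambda L)=D(L)-\operatorname{div}\lambda$.

**Lemma 3.** *Suppose that $L\supseteq\mu V_g$ for some view $g$ and some function $\mu\ne0$. Then $D(L')=D(L)$ for all but finitely many hyperplanes $L'\subset L$.*

*Proof.* A basis of $L$ defines a rational map $\Phi$ from $Z$ to a projective space. It is defined at the generic point of every prime divisor, since $Z$ is normal. If the coefficient of $\Gamma$ in $D(L')$ is smaller than in $D(L)$, then $\Phi$ contracts $\Gamma$ to the point annihilated by $L'$. Different hyperplanes thus require different contracted divisors.

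The quotients of elements of $L$ include the two affine coordinates of the view $g$, which are algebraically independent. Hence $d\Phi$ has rank at least two on a non-empty Zariski open set of smooth points. A divisor contracted to a point cannot meet this set, and the complement contains only finitely many prime divisors. ∎

Let $W$ be a four-dimensional space of meromorphic functions with a quadratic form $q$. We say that $(W,q)$ *carries* the view $g$ if there are a function $\mu_g$ and a constant $c_g>0$ such that
$$\mu_gV_g\subset W,\qquad q(\mu_gf)=c_g|f|^2\quad\text{for all } f\in V_g .$$
We will use twice that a quadratic form vanishing on three distinct hyperplanes is zero.

**Lemma 4.** *Suppose that (H) fails and that $(W,q)$ carries almost every $g\in N$. Then for every small $k$ there is a function $\nu$ such that $\mathcal Tf=\nu\cdot(f\circ k)$ defines an automorphism of $W$ preserving $q$.*

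*Proof.* Shrink $B$ so that $W\circ k$ is defined on it for all small $k$. Let $K$ be generated by $W$ and $W\circ k$, and put $L_g=\mu_gV_g$. If $L_g=L_{g'}$, then the views $g$ and $g'$ differ by a homography. So each hyperplane of $W$ equals $L_g$ only for a null set of $g$.

By Lemma 3, almost every small $g$ therefore satisfies
$$D(L_{gk})=D(W),\qquad D(L_g\circ k)=D(W\circ k).$$
Composition with $k$ maps $V_g$ isometrically onto $V_{gk}$. Hence $L_{gk}=\nu_g\cdot(L_g\circ k)$, where $\nu_g=\mu_{gk}/(\mu_g\circ k)\in K$. It follows that
$$\operatorname{div}\nu_g=D(W\circ k)-D(W),$$
independently of $g$. These functions $\nu_g$ are thus constant multiples of a single real-valued function $\nu$.

For each such $g$, the operator $\mathcal T$ maps $L_g$ onto $L_{gk}$ and multiplies $q$ there by a positive constant. Choose three such elements with distinct $L_g$. These hyperplanes span $W$ and $\mathcal T$ is injective, so $\mathcal TW=W$. The three constants agree, because $q$ is positive definite on the pairwise intersections. Rescale $\nu$ to make them $1$. Then $q\circ\mathcal T-q$ vanishes on three distinct hyperplanes, so it is zero. ∎

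### A.2 Theorem 1

Assume that all small elements are realizable and that neither (H) nor (A) holds. We prove (S).

Shrink $N$ so that every $m\in N^2$ is realizable. For each such $m$, choose an essential matrix $E_m$ as in Lemma 1, and let $\operatorname{ep}(m)=\ker E_m\in\mathbb P^2$ be its epipole. The choice need not be continuous or measurable.

An essential matrix is a multiple of $\ell_1'\ell_0^T-\ell_0'\ell_1^T$. Here $(\ell_0,\ell_1)$ is any orthonormal basis of the plane orthogonal to its kernel, and $(\ell_0',\ell_1')$ is orthonormal too. So for $m=ba^{-1}$, the epipolar constraint reads
$$\frac{\ell_0^T\phi_a}{\ell_1^T\phi_a}=\frac{\ell_0'^T\phi_b}{\ell_1'^T\phi_b}.\tag{4}$$
Thus the views $a$ and $b$ share a pencil whose vertex in the view $a$ is $\operatorname{ep}(ba^{-1})$. Let $P_{ab}\subset V_a$ be the plane given by $\ell_0,\ell_1$. By (4), multiplication by some function $\lambda_{ab}$ maps $P_{ab}$ isometrically into $V_b$.

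**Step 1: the epipoles move.** We claim that, for each $e\in\mathbb P^2$, the set $\{m\in N^2:\operatorname{ep}(m)=e\}$ is null.

Suppose not. Let $n_0,n_1$ be an orthonormal basis of $e^\perp$, and put $u=n_0^T\phi/n_1^T\phi$. The function $u$ is a pencil of the view $m$ exactly when the six components of $(n_0^T\phi)\phi_m$ and $(n_1^T\phi)\phi_m$ are linearly dependent. By (4) and (D), this holds for all $m\in N^4$. The dependence is unique up to scale, so it varies analytically with $m$. So does the vertex $v(m)$ of $u$ in the view $m$.

Let $g,m\in N^2$. Then $u\circ m^{-1}$ is a pencil of the view $\mathrm{id}$ with vertex $v(m)$. It is also a pencil of the view $g$, because $u$ is a pencil of the view $gm$. If $v$ were non-constant on the connected set $N^2$, it would take at least four values, and Lemma 2 would give (H).

Hence $v\equiv v(\mathrm{id})=e$. This means that the relation in (A) holds on $N^2$ with some $M_m\in\mathrm{PGL}(2,\mathbb R)$ depending analytically on $m$. By (4), $M_m$ is represented by an orthogonal matrix whenever $\operatorname{ep}(m)=e$. That set is not null, so analyticity gives the same for all $m\in N^2$. By connectedness, $M_m$ is a rotation. Then (A) holds, a contradiction.

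The claim has the following consequence.

> **(M)** For fixed $a\in N$ and a fixed plane $P\subset V_a$, we have $P_{ab}=P$ only for a null set of $b\in N$.

**Step 2: a common field.** Fix a non-homographic $g\in N$, and let $K$ be generated by $V_{\mathrm{id}}$ and $V_g$. We claim that $V_b\subset K$ for almost every $b\in N$.

By (4), the view $b$ shares a pencil $u$ with the view $\mathrm{id}$ and a pencil $u'$ with the view $g$. Both lie in $K$. If their vertices in the view $b$ are distinct, intersecting the two lines expresses the coordinates of that view rationally in $u$ and $u'$. Then $V_b\subset K$.

If the vertices coincide, $u$ is a fractional linear function of $u'$, so it is shared by the views $\mathrm{id}$ and $g$. By Lemma 2, its vertex $\operatorname{ep}(b)$ in the view $\mathrm{id}$ is then one of at most three points. By Step 1, this happens only for a null set of $b$.

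From now on we consider only elements $a,b\in N$ with $V_a,V_b\subset K$. For these, $\lambda_{ab}\in K$.

**Step 3: a common divisor.** By (M) and Lemma 3, for each $a$ and almost every $b$,
$$D(V_a)-\operatorname{div}\lambda_{ab}=D(\lambda_{ab}P_{ab})\le D(V_b).\tag{5}$$
In particular, $\deg D(V_a)\le\deg D(V_b)$ for these pairs.

There are only countably many degrees, so some degree $\delta$ occurs on a set that is not null. For any $a$, we can choose $b$ in that set such that (5) holds. Hence $\deg D(V_a)\le\delta$ for all $a$. Consequently, if $\deg D(V_a)=\delta$, then for almost every $b$ both sides of (5) have degree $\delta$, and (5) is an equality.

Fix $a_0$ with $\deg D(V_{a_0})=\delta$. Let $N_0$ be the set of $b$ for which (5), with $a=a_0$, holds with equality. It contains almost every element of $N$. For $b\in N_0$ put
$$\mu_b=1/\lambda_{a_0b},\qquad L_b=\mu_bV_b,\qquad q_b(\mu_bf)=|f|^2 .$$
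Then $D(V_b)=D(V_{a_0})+\operatorname{div}\mu_b$. So for $a\in N_0$ and almost every $b\in N_0$, equality in (5) gives $\operatorname{div}\lambda_{ab}=\operatorname{div}(\mu_a/\mu_b)$.

Call $b\in N_0$ *good for* $a\in N_0$ if $\lambda_{ab}$ is a constant multiple of $\mu_a/\mu_b$ and $ba^{-1}$ is not homographic. We have shown that almost every $b$ is good for $a$. In that case $L_a\ne L_b$, and
$$L_a\cap L_b=\mu_aP_{ab}.\tag{6}$$
On this plane, $q_a$ and $q_b$ are positive multiples of each other.

**Step 4: a common space.** Choose $a_1\in N_0$ and an element $a_2$ that is good for it. Write $L_i$ and $q_i$ for $L_{a_i}$ and $q_{a_i}$. Then $W=L_1+L_2$ has dimension four.

By (M) and (6), almost every $b$ is good for both $a_1$ and $a_2$ and satisfies $L_b\cap L_1\ne L_1\cap L_2$. The planes $L_b\cap L_1$ and $L_b\cap L_2$ are then distinct, since otherwise both would equal $L_1\cap L_2$. They span $L_b$, so $L_b\subset W$.

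Let $a_3$ be one such $b$. Since $L_1\cap L_2\not\subset L_3$, there are linear coordinates $y_1,\dots,y_4$ on $W$ with $L_i=\{y_i=0\}$ for $i=1,2,3$.

**Step 5: a common quadratic form.** Scale $q_1,q_2,q_3$ so that they agree on the $y_4$-axis. They are positive definite, and proportional on the pairwise intersections $L_i\cap L_j$, so they now agree there.

Every quadratic monomial omits some $y_i$ with $i\le3$. Give it the coefficient that it has in $q_i$. By the agreement just noted, this does not depend on the choice of $i$. We obtain a form $q$ on $W$ that restricts to each $q_i$.

The argument of Step 4 applies to each pair among $a_1,a_2,a_3$. So for almost every $b$, the three planes $L_b\cap L_i$ are distinct. On each of them $q=c_iq_b$ with $c_i>0$. Any two of them meet in a line, so the $c_i$ are equal. Then $q-c_1q_b$ vanishes on three distinct planes of $L_b$, and hence on $L_b$. Thus $(W,q)$ carries almost every view.

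**Step 6: conclusion.** Lemma 4 applies. Using it with $k=a^{-1}$, for a small $a$ that is carried, shows that $(W,q)$ carries the view $\mathrm{id}$. Multiply $W$ by a common function and rescale $q$, so that the components of $\phi$ lie in $W$ and are orthonormal. In Lemma 4, this only changes the functions $\nu$.

Choose a non-zero $w\in W$ orthogonal to these components, with $\epsilon=q(w)\in\{-1,0,1\}$. In the basis $X=(\phi,w)$, the Gram matrix of $q$ is $Q$. For small $k$, Lemma 4 gives $\nu(z)X(kz)=T_kX(z)$ with $T_k$ invertible and $T_kQT_k^T=Q$. This is (S). ∎

### A.3 Theorem 2

Rotations are rigid on every scene. An orientation-preserving similarity is a rigid motion followed by a positive dilation about the camera center, and the dilation preserves rays. This proves sufficiency.

For necessity, assume that $\phi_g\parallel R_gY+t_g$ for all $g\in N$. It suffices to find similarities of either orientation, since every small element is the square of a small element.

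**Case 1: (H) fails.** The components of $Y$ and the constant $1$ are linearly independent. Otherwise, since $\phi$ is a lens, we would have $n^TY=1$ for some $n$. Then $\phi_g\parallel(R_g+t_gn^T)\phi$, which is (H).

Let $W$ be their span, and put $q(\ell^TY+c)=|\ell|^2$. The components of $R_gY+t_g$ are orthonormal, so $(W,q)$ carries every $g\in N$. Lemma 4 gives $(Y(kz),1)\parallel T_k(Y(z),1)$, with $T_kQT_k^T=Q$ and $\epsilon=0$. Such a matrix has an orthogonal upper left $3\times3$ block and last row $(0,0,0,c)$ with $c\neq0$. It therefore acts on $\mathbb R^3$ as a similarity.

**Case 2: (H) holds.** If every $t_g$ is zero, the first alternative holds. Otherwise, take $g$ with $t_g\neq0$. As in the eigenvalue argument of [3], we have $(\lambda H_g-R_g)Y=t_g$ for an analytic function $\lambda$. If $\lambda$ were non-constant, then $Y=(\lambda H_g-R_g)^{-1}t_g$ on an open set. Its derivative would have rank at most one there, which is impossible. So $\lambda$ is constant, and $Y$ lies on a plane $n^Ty=1$.

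It follows that $H_g$ is a multiple of $R_g+t_gn^T$ for every $g\in N$. Let $j\in\mathbb C^3\setminus\{0\}$ satisfy $n^Tj=j^Tj=0$. Then all the points $[H_gj]=[R_gj]$ lie on the conic $x^Tx=0$.

Suppose that $[H_gj]=[j]$ for all small $g$. Then $H_g$ preserves $n^\perp$ and acts conformally on it. After scaling, it maps the plane $n^Ty=1$ to itself by a similarity, and $Y(gz)=H_gY(z)$. Extending this similarity to $\mathbb R^3$ gives the second alternative.

Otherwise, $[H_gj]$ takes infinitely many values in every neighborhood of the identity. Since $H_kH_g$ is a multiple of $H_{kg}$, for each small $k$ the map $H_k$ sends infinitely many points of the conic into the conic. It therefore preserves the conic, so $H_k^TH_k$ is scalar. By continuity in $k$, this gives the first alternative. ∎

### A.4 Corollary 1

(i) Sufficiency follows from the three computations after Theorem 1. For necessity, we go through the cases of that theorem.

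In case (A), work near a pixel whose ray is off the axis. The azimuth $\vartheta$ about the axis satisfies $\vartheta(z+\tau)=\vartheta(z)+c_\tau$. So it is a non-constant affine function, which we take as the coordinate $z_0$.

In case (S), suppose that $TX\parallel X$ for a matrix $T$. The factor is an eigenvalue of $T$, so it is constant on an open set. Linear independence of the components of $X$ then forces $T$ to be scalar. Hence $T_\tau$ is, up to scale, the only solution of a linear system that depends analytically on $\tau$. With its sign fixed by continuity, $\tau\mapsto T_\tau$ is an analytic local homomorphism. Therefore $T_\tau=\exp(\tau_0A_0+\tau_1A_1)$, with commuting $A_i$ satisfying $A_iQ+QA_i^T=0$. Move the origin to a point where $X$ is analytic, and put $x_*=X(0)$.

Case (H) is the same, with $\phi$ in place of $X$ and the normalization $\det H_\tau=1$.

(ii) The Lie algebra $\mathfrak{so}(3)$ has no two independent commuting elements, so the second alternative of Theorem 2 holds. Assume that $Y$ is not planar. Then $\sigma_\tau$ is determined by four non-coplanar points, and $\tau\mapsto\sigma_\tau$ is an analytic local homomorphism. So $Y$ is a piece of an orbit of a two-dimensional commutative algebra of vector fields
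$$y\mapsto\alpha y+\omega\times y+v .$$

- If some field has $\alpha\ne0$, it has a unique zero, which is then common to all the fields. The algebra is spanned by the dilations about that point and the rotations about one axis through it. The orbit lies on a circular cone.
- If $\alpha=0$ throughout but some field has $\omega\ne0$, all the fields preserve its screw axis. The algebra is spanned by the rotations about that axis and the translations along it. The orbit lies on a circular cylinder.
- Otherwise all the fields are translations, and the orbit is planar.

Finally, consider the three surfaces
$$Y(z)=y_*+(z_0,z_1,0),\qquad y_*+(\cos z_0,\sin z_0,z_1),\qquad y_*+e^{z_1}(\cos z_0,\sin z_0,1).$$
For generic $y_*\in\mathbb R^3$, each defines a lens $\phi=Y$ near $z=0$. Pixel translations act on each surface by orientation-preserving similarities, so all three cases occur by Theorem 2. ∎
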